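# Sharp Rates for Linear and Kernel Surrogate Models in Task Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Task attribution asks how much each of $K$ training tasks contributes to test performance. A common method retrains on $m$ random subsets, keeping each task with probability $p$, and fits a surrogate model to the outcomes. Zhang, Duan and Zhang (2026) showed that the coefficients of a linear surrogate equal a Hessian-corrected influence function, up to sampling error and a bias of $O(c_3K^{3/2}/p)$. Here $c_3$ bounds the third derivative of performance in the task weights. We show that the worst-case bias is $c_3(\sqrt{1-p}\,K+\sqrt K/6)$, within a factor of seven for every $K$ and $p$. For fixed $p$, the resulting finite-sample bound is minimax optimal for $K\lesssim m\lesssim K^2$.

We then extend the result to every order $d\ge2$. A degree-$d$ kernel surrogate, fitted on $O(K^d)$ subsets, recovers the leave-one-out scores at all $2^K$ subsets with error $O(c_{d+1}K^{(2d-1)/3})$. This exponent is optimal among all methods that retrain on polynomially many subsets, even adaptively. Taylor expansion attains $K^{d/2}$, so retraining matches higher-order influence functions at order two and falls polynomially behind at every higher order.

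## 1 Introduction

Large models are trained on mixtures of many tasks, and choosing a mixture requires knowing which tasks help. Three tools are used for this purpose. Leave-one-out (LOO) scores measure the effect of deleting a task. Influence functions differentiate test performance with respect to the task weights (Koh and Liang, 2017). Surrogate models regress performance on the indicator vectors of random training subsets (Ilyas et al., 2022; Li et al., 2023). These tools use very different information, which raises a basic question: *how closely do their answers agree?*

Zhang, Duan and Zhang (2026), henceforth ZDZ, gave a quantitative answer for linear surrogates. Let $F(s)$ be the performance under task weights $s$, and let $H=\nabla^2F(\mathbf 1)$. Define

$$
b=\nabla F(\mathbf 1)-(1-p)H\mathbf 1+\tfrac{1-2p}{2}\operatorname{diag}(H).
$$

Their main proposition states that, with probability $1-\delta$, the least-squares coefficients satisfy

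$$
\|\hat\beta-b\|\lesssim c_3K^{3/2}p^{-1}+\sqrt{\frac{K+\log(1/\delta)}{m}}. \tag{1}
$$

They also proposed kernel surrogates and found them more accurate in experiments. They gave no lower bound for (1) and no analogue of it for kernels.

In this paper, we first find the correct order of the bias in (1). It is $c_3(\sqrt{1-p}\,K+\sqrt K)$, which saves a factor of $\sqrt K/p$ (Theorem 3.1). For fixed $p$, no estimator improves on the order $c_3K$ without exponentially many samples.

We next analyze kernel surrogates of degree $d$. When the derivative of order $d+1$ is bounded, Taylor's theorem suggests an attribution error of order $K^{d/2}$. This is correct for $d=2$ but unattainable for $d\ge3$. The optimal exponent is $(2d-1)/3$ (Theorems 3.4 and 3.5).

In summary, the paper makes three contributions. First, it gives a sharp form of (1). Second, it gives a kernel surrogate with the optimal error exponent at every order. Third, it locates the point at which kernels begin to help: in the worst case, linear surrogates are optimal up to order $K^2$ random subsets, and quadratic surrogates are optimal beyond it (Theorem 3.6).

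## 2 Preliminaries

We use the task-weighting framework of ZDZ.

**Problem setup.** The function $F:[0,1]^K\to\mathbb R$ gives the test performance after training with task weights $s$. A vertex $s\in\{0,1\}^K$ represents a subset, and retraining on it reveals $F(s)$. Put $q=1-p$, and let $\mathcal D$ be the law of $K$ independent Bernoulli$(p)$ coordinates. Expectations are over $s\sim\mathcal D$ unless stated otherwise. The constants $c,C>0$, and those hidden in $\lesssim$, depend only on $p$ and the degree $d$.

**Attribution scores.** Let $s^{k\to t}$ denote $s$ with its $k$-th coordinate set to $t$, and define

$$
D_kF(s)=F(s^{k\to1})-F(s^{k\to0}),\qquad DF=(D_1F,\dots,D_KF).
$$

Thus $DF(\mathbf 1)$ is the vector of LOO scores, and $DF(v)$ is the same vector relative to a base subset $v$. The influence function is $\mathcal I=\nabla F(\mathbf 1)$.

**Linear surrogate models.** Given independent $s^{(1)},\dots,s^{(m)}\sim\mathcal D$, let $(\hat\alpha,\hat\beta)$ minimize $\sum_i(F(s^{(i)})-\alpha-\beta^\top s^{(i)})^2$. Write $\xi=(s-p\mathbf 1)/(pq)$. The normal equations give the population coefficients

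$$
\beta(F)=\mathbb E[F\xi]=\mathbb E[DF], \tag{2}
$$

as observed by Saunshi et al. (2022).

**Smoothness.** We measure derivatives in operator norm:

$$
M_j(F)=\sup_{x\in[0,1]^K}\ \sup_{\|u_1\|,\dots,\|u_j\|\le1}|\partial_{u_1}\cdots\partial_{u_j}F(x)|.
$$

We read the hypothesis of (1) as $M_3(F)\le c_3$. This matches its proof, which bounds the Taylor remainder by $O(c_3\|s-\mathbf 1\|^3)$. An entrywise bound would not suffice for (1). For example, $F=\frac{c_3}{6}(K-\sum_ks_k)^3$ has all third partials of size $c_3$ and has $b=0$, yet (2) gives $\|\beta(F)\|\ge\frac12c_3q^2(K-1)^2\sqrt K$.

## 3 Methods

We begin with linear surrogates, then construct the kernel surrogate, and finish with lower bounds. All proofs are in Appendix A.

### 3.1 Analyzing linear surrogate models

**The sharp second-order expansion.** Our first result strengthens (1), with the same estimator and the same centering.

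**Theorem 3.1.** *Let $F\in C^3([0,1]^K)$ satisfy $M_3(F)\le c_3$ and $\|H\|_{\rm op}\le c_2$.*

*(i) For every $K\ge1$ and $p\in(0,1)$,*

$$
\|\beta(F)-b\|\le c_3\big(\sqrt q\,K+\sqrt K/6\big).
$$

*The supremum of the left side over all such $F$ is at least one seventh of the right side.*

*(ii) Let $\tau=\min\{\max F-\min F,\ c_2\sqrt K+c_3K\}$. If $m\ge C(K+\log(1/\delta))$, then with probability at least $1-\delta$,*

$$
\|\hat\beta-b\|\le c_3\big(\sqrt q\,K+\sqrt K/6\big)+C\tau\sqrt{\frac{K+\log(1/\delta)}{m}}.
$$

The factor $\tau$ makes explicit the scale of $F$, which (1) leaves in its constant. For a performance metric in $[0,1]$ we have $\tau\le1$, so the sampling term has the same order as in (1).

**Comparison with influence functions.** The corollary of ZDZ improves in the same way.

**Corollary 3.2.** *In the setting of Theorem 3.1(ii), with probability at least $1-\delta$,*

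$$
\|\hat\beta-\mathcal I\|+\max_{v\in\{0,1\}^K}\|\hat\beta-DF(v)\|\lesssim c_2\sqrt K+c_3K.
$$

Another factor of $\sqrt K$ is saved if influence functions are averaged over subsets. Define

$$
\bar{\mathcal I}_k=\tfrac12\mathbb E[\partial_kF(s)\mid s_k=0]+\tfrac12\mathbb E[\partial_kF(s)\mid s_k=1].
$$

**Proposition 3.3.** *If $M_3(F)\le c_3$, then $\|\beta(F)-\bar{\mathcal I}\|\le c_3\sqrt K/12$. No rule that uses only the gradients of $F$ at the vertices has a smaller worst-case error.*

### 3.2 Learning kernel surrogate models

The term $c_2\sqrt K$ in Corollary 3.2 is the cost of ignoring task interactions. To remove it, we use the orthonormal features and kernel

$$
\phi_S(s)=\prod_{k\in S}\frac{s_k-p}{\sqrt{pq}},\qquad k_d(s,s')=\sum_{|S|\le d}\phi_S(s)\phi_S(s').
$$

The kernel is a sum of elementary symmetric polynomials, so it can be evaluated in $O(dK)$ operations.

> **Algorithm 1: Kernel surrogate with residual correction**
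>
> **Input:** A degree $d$, and the values of $F$ on $m=2n$ independent subsets from $\mathcal D$.
>
> 1. Fit a polynomial $\hat g$ of degree at most $d$ to the first $n$ values by least squares. Ridgeless regression with the kernel $k_d$ computes such a fit.
> 2. Return
> $$g(v)=\hat g(v)+\frac1n\sum_{i=n+1}^{2n}\big(F(s^{(i)})-\hat g(s^{(i)})\big)\,k_d(s^{(i)},v).$$

The second step is the held-out regression adjustment that Witter et al. (2025) use for probabilistic values.

**Theorem 3.4.** *Let $d\ge2$, and let $F\in C^{d+1}([0,1]^K)$ satisfy $M_{d+1}(F)\le c_{d+1}$. If $m\ge CK^d$, then with probability at least $1-C\exp(-cK^{1/(2d)})$, Algorithm 1 satisfies*

$$
\max_{v\in\{0,1\}^K}\|Dg(v)-DF(v)\|\lesssim c_{d+1}K^{(2d-1)/3}.
$$

No bound on the derivatives of order at most $d$ is needed. For $d=2$, the LOO error is $O(c_3K)$ however large the Hessian is. By (2) and Theorem 3.1(i), also $\|\beta(g)-b\|\lesssim c_3K$, with no separate sampling term. Shapley and Banzhaf vectors are averages of $DF(v)$ over $v$, so they inherit the bound of Theorem 3.4.

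The main step in the proof is a bound on the Fourier coefficients of the Taylor remainder. We show that their level-$d$ tensor has operator norm $O(c_{d+1}K^{(d+1)/6})$. The key idea is to deform the Bernoulli law into one with a small continuous component while keeping its first three moments fixed.

**Remark.** For a normalized training loss, $F$ may be singular at $s=0$. Smoothness on the region $\sum_ks_k\ge pK/4$ is enough. Multiply the Taylor remainder at $\mathbf 1$ by a smooth function of $\sum_ks_k/K$ that equals $0$ below $p/3$ and $1$ above $p/2$. Its $j$-th derivative has norm $O(K^{-j/2})$, so by (A.2) and the product rule, $c_{d+1}$ grows by only a constant factor. The data are unchanged with probability at least $1-me^{-cK}$, and $DF(v)$ is unchanged when $\sum_kv_k\ge pK/2+1$.

### 3.3 Lower bounds

**Optimality of the exponent.** No choice of subsets improves the exponent in Theorem 3.4.

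**Theorem 3.5.** *Let $d\ge2$, $K\ge C$ and $1\le m\le e^{cK}$. Consider any randomized algorithm that evaluates $F$ at $m$ adaptively chosen vertices and outputs a vector $A(v)$ for each vertex $v$. There are a smooth $F$ with $M_{d+1}(F)\le c_{d+1}$ and a vertex $v$ such that, with probability at least $2/5$,*

$$
\|A(v)-DF(v)\|\gtrsim c_{d+1}\max\left\{K^{d/2},\ \Big(\frac{K}{\sqrt{\log(4m)}}\Big)^{(2d-1)/3}\right\}.
$$

*If the evaluated vertices are drawn from $\mathcal D$, one can take $v=\mathbf 1$.*

The upper and lower bounds match up to constants for $d=2$. For $d\ge3$ they match up to a factor of $(\log m)^{(2d-1)/6}$.

The exponent has a geometric explanation. Seen from a random vertex, all evaluated subsets lie in a Hamming shell of width about $\sqrt K$. A function with $M_{d+1}\le1$ can imitate a degree-$d$ polynomial of height $K^{(d+1)/6}$ on this shell and vanish just outside it. Extrapolating that polynomial to the vertex costs a further factor of $K^{(d-1)/2}$.

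By contrast, the degree-$d$ Taylor polynomial at $\mathbf 1$ has error $O(c_{d+1}K^{d/2})$ at every vertex, by (A.2). Hence higher-order influence functions beat every polynomial-budget subset-retraining method by a worst-case factor of $K^{(d-2)/6-o(1)}$.

**When a kernel is needed.** Let $\mathcal F$ be the class of functions in Theorem 3.1. The *minimax error* for a target vector is the infimum of all $\varepsilon$ for which some estimator, given $m$ samples from $\mathcal D$, has error at most $\varepsilon$ with probability at least $3/4$ for every $F\in\mathcal F$.

**Theorem 3.6.** *For $K\ge C$, the minimax errors have the following orders.*

| Target | $CK\le m\le cK^2$ | $CK^2\le m\le e^{cK}$ |
|---|---|---|
| Corrected influence $b$ | $c_3K+c_2K/\sqrt m$ | $c_3K$ |
| LOO scores $DF(\mathbf 1)$ | $c_3K+c_2\sqrt K$ | $c_3K$ |
| Influence function $\mathcal I$ | $c_3K+c_2\sqrt K$ | $c_3K+c_2\sqrt K$ |

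*The linear surrogate attains the rates in the first range and in the last row. Algorithm 1 with $d=2$ attains the other two.*

## 4 Related Work

The closest work is ZDZ, from which we take the setting, the vector $b$, and the proposal to use kernel surrogates.

One line of research studies surrogates as functions on the Boolean cube. Saunshi et al. (2022) identify linear datamodels with first-level Fourier coefficients. Liu et al. (2024) and Witter et al. (2025) bound the sampling error of Banzhaf and related values in terms of a regression residual. Fumagalli et al. (2026) use polynomial regression for Shapley values, and Heidari et al. (2026) compute LOO scores and semivalues from a tensor-network surrogate. Our focus is the approximation error that smoothness in the task weights permits.

A second line expands the trained model in the data weights. It includes the higher-order infinitesimal jackknife (Giordano et al., 2019) and second-order group influence functions (Basu et al., 2020; Heo et al., 2026). Theorem 3.5 shows that, from order three on, such derivative information cannot be replaced by polynomially many subset retrainings.

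A third line concerns approximation in high dimension. Tendler and Alon (2018) study which vertices of a box determine a function to a given polynomial order. Krieg (2018) treats uniform recovery of smooth functions from evaluations in the solid cube. Van Doornmalen et al. (2026) give tight sample bounds for uniform recovery of low-degree Boolean polynomials from noisy values. Thresholds at $m\asymp K^d$ are familiar from the prediction error of kernel regression (Ghorbani et al., 2021). We are not aware of an earlier result with the exponent $(2d-1)/3$ for this problem. Our proof combines three classical devices: Lindeberg's moment matching, Richardson extrapolation, and decoupling by random partitions.

## 5 Conclusion

We determined the sharp error in the second-order description of linear surrogates, and the optimal error exponent for surrogates of every higher degree. For $d\ge3$, a power of $\log m$ still separates our bounds. We assume exact evaluations of $F$, and we track the sharp dependence on $p$ only for the bias. Whether the RBF kernel used by ZDZ attains the same rates remains open.

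## References

- S. Basu, X. You, S. Feizi (2020). On second-order group influence functions for black-box predictions. arXiv:1911.00418.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- J. van Doornmalen, M. Molina, V. Verdugo, J. Verschae (2026). Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.
- F. Fumagalli, R. T. Witter, C. Musco (2026). PolySHAP: Extending KernelSHAP with interaction-informed polynomial regression. arXiv:2601.18608.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
- R. Giordano, M. I. Jordan, T. Broderick (2019). A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.
- F. Heidari, M. R. Arefin, L. Jaburi, G. Rabusseau (2026). Tensor network datamodels for training data attribution. arXiv:2610.24721.
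- J. Heo et al. (2026). Interaction-aware influence functions for group attribution. arXiv:2605.15675.
- A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc, A. Madry (2022). Datamodels: Predicting predictions from training data. *ICML*.
- P. W. Koh, P. Liang (2017). Understanding black-box predictions via influence functions. *ICML*.
- D. Krieg (2018). Uniform recovery of high-dimensional $C^r$-functions. arXiv:1805.06220.
- D. Li, H. Nguyen, H. R. Zhang (2023). Identification of negative transfers in multitask learning using surrogate models. *TMLR*.
- Y. Liu et al. (2024). Kernel Banzhaf: A fast and robust estimator for Banzhaf values. arXiv:2410.08336.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- R. I. Oliveira (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
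- N. Saunshi, A. Gupta, M. Braverman, S. Arora (2022). Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072.
- A. Tendler, U. Alon (2018). Approximating functions on boxes. arXiv:1804.02045.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- R. T. Witter, Y. Liu, C. Musco (2025). Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. arXiv:2506.11849.
- Z. Zhang, M. Duan, H. R. Zhang (2026). Efficient estimation of kernel surrogate models for task attribution. *ICLR*; arXiv:2602.03783.

## A Complete Proofs

**Standard facts.** We use the following known results.

- **(F1)** If $\|DG(s)\|\le\tau$ at every vertex, then $\Pr(|G-\mathbb EG|>t)\le2e^{-t^2/(2\tau^2)}$ (Boucheron et al., 2013, Theorem 6.7, applied to $\pm G$).
- **(F2)** A polynomial $Q$ of degree at most $d$ satisfies $\|Q\|_{L^t}\le Ct^{d/2}\|Q\|_{L^2}$ under $\mathcal D$, for all $t\ge2$ (O'Donnell, 2014, Chapter 10).
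- **(F3)** Let $X_1,\dots,X_n\in\mathbb R^N$ be i.i.d., with $\mathbb EX_1X_1^\top=I$ and $\mathbb E\langle u,X_1\rangle^4\le h^2$ for all unit $u$. With probability at least $1-\delta$, the least eigenvalue of $\frac1n\sum_iX_iX_i^\top$ is at least $1-Ch\sqrt{(N+2\log(2/\delta))/n}$ (Oliveira, 2013, Theorem 3.1).

By (F2), fact (F3) applies to $(\phi_S)_{|S|\le d}$ with $h\le C$. The least eigenvalue is then at least $1/2$ when $n\ge C(K^d+\log(1/\delta))$.

We also use the inequalities of Hoeffding and Bernstein, and the following net bound. There is a set $\mathcal N$ of at most $5^N$ unit vectors in $\mathbb R^N$ such that $\|x\|\le2\max_{u\in\mathcal N}\langle u,x\rangle$ for all $x$ (Vershynin, 2018).

**Taylor estimates.** At a vertex, $|D_kG-\partial_kG|\le M_2(G)/2$. Hence

$$
\max_{v\in\{0,1\}^K}\|DG(v)\|\le M_1(G)+\tfrac12\sqrt K\,M_2(G). \tag{A.1}
$$

For $d\ge1$, let $T_d$ be the degree-$d$ Taylor polynomial of $F$ at $\mathbf 1$, and put $R_d=F-T_d$. The cube has diameter $\sqrt K$, so Taylor's theorem and (A.1) give

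$$
M_i(R_d)\le M_{d+1}(F)K^{(d+1-i)/2}\quad(0\le i\le d+1),\qquad \max_v\|DR_d(v)\|\le\tfrac32M_{d+1}(F)K^{d/2}. \tag{A.2}
$$

For $F\in\mathcal F$ we have $M_2(F)\le c_2+c_3\sqrt K$. The case $d=1$ therefore yields

$$
\max_v\|DF(v)-\mathcal I\|=\max_v\|DR_1(v)\|\le\tfrac32(c_2\sqrt K+c_3K). \tag{A.3}
$$

### A.1 Proofs for linear surrogates

**Proof of Theorem 3.1(i).** Direct calculation gives

$$
D_kT_2(s)=\partial_kF(\mathbf 1)+\sum_{j\ne k}H_{kj}(s_j-1)-\tfrac12H_{kk}.
$$

Its mean is $b_k$. By (2), $\beta(F)-b=\mathbb E[DR_2]$.

Let $s$ be a vertex with $Z$ zeros, so that $\|s-\mathbf 1\|^2=Z$. Then $\|\nabla R_2(s)\|\le c_3Z/2$ and $\|\nabla^2R_2(s)\|_{\rm op}\le c_3\sqrt Z$. Expanding along the $k$-th edge gives

$$
\big|D_kR_2(s)-\partial_kR_2(s)-(\tfrac12-s_k)\partial_k^2R_2(s)\big|\le c_3/6.
$$

Therefore $\|DR_2(s)\|\le c_3(Z/2+\sqrt{KZ}/2+\sqrt K/6)$. The upper bound follows from $\mathbb EZ=qK\le\sqrt qK$ and Jensen's inequality.

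For the lower bound, take $F_\epsilon(s)=\frac{c_3}6(\epsilon^2+\|s-\mathbf 1\|^2)^{3/2}$. Its third derivative in a unit direction $u$ equals $\frac{c_3}6(9a-3a^3)$, where

$$
a=\frac{\langle u,s-\mathbf 1\rangle}{(\epsilon^2+\|s-\mathbf 1\|^2)^{1/2}}\in[-1,1].
$$

By Banach's theorem, a symmetric multilinear form on Euclidean space attains its norm on the diagonal. Thus $M_3(F_\epsilon)\le c_3$. Subtracting the quadratic Taylor polynomial puts $F_\epsilon$ in $\mathcal F$ and does not change $\beta-b$.

Let $Z\sim\mathrm{Bin}(K-1,q)$. As $\epsilon\to0$, we have $b\to0$ and

$$
|\beta_k(F_\epsilon)|\to\frac{c_3}6\,\mathbb E\big[(Z+1)^{3/2}-Z^{3/2}\big]\ge\frac{c_3}6\,\mathbb E\sqrt{Z+1}\ge\frac{c_3}6\max\{1,\sqrt{qK}\}.
$$

The last step uses Jensen's inequality and $\mathbb E(Z+1)^{-1}\le1/(qK)$. Finally, $\frac16\max\{\sqrt K,\sqrt qK\}\ge\frac17(\sqrt qK+\sqrt K/6)$. ∎

**Proof of Theorem 3.1(ii) and Corollary 3.2.** Let $e=F-\mathbb EF-\langle\beta(F),s-p\mathbf 1\rangle$ be the population residual. It is unchanged when $F$ is replaced by $R_1$.

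For at least one $G\in\{F,R_1\}$, the variable $G-\mathbb EG$ has sub-Gaussian norm $O(\tau)$. This follows from boundedness in the first case, and from (A.3) and (F1) in the second. Bessel's inequality gives $\|\beta(G)\|\lesssim\tau$. By Hoeffding's inequality, $e$ also has sub-Gaussian norm $O(\tau)$.

Write $\phi=(\phi_S)_{|S|\le1}$, so that $\mathbb E[e\phi]=0$. By the normal equations and (F3), with probability at least $1-\delta/2$,

$$
\sqrt{pq}\,\|\hat\beta-\beta(F)\|\le2\Big\|\frac1m\sum_ie(s^{(i)})\phi(s^{(i)})\Big\|.
$$

For unit $u$, the variable $e\langle u,\phi\rangle$ is centered and has sub-exponential norm $O(\tau)$. Apply Bernstein's inequality over a net, using $m\ge C(K+\log(1/\delta))$. With total probability at least $1-\delta$,

$$
\|\hat\beta-\beta(F)\|\lesssim\tau\sqrt{(K+\log(1/\delta))/m}.
$$

Adding part (i) proves (ii). The last display is $O(c_2\sqrt K+c_3K)$, so the corollary follows from (2) and (A.3). ∎

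**Proof of Proposition 3.3.** Apply the trapezoid rule to $D_kF(s)=\int_0^1\partial_kF(s^{k\to t})\,dt$. Its error is at most $c_3/12$, and taking expectations gives $|\beta_k(F)-\bar{\mathcal I}_k|\le c_3/12$.

The two functions $\pm\frac{c_3}{12}\sum_k(3s_k^2-2s_k^3)$ have $M_3=c_3$ and zero gradient at every vertex. Their coefficient vectors are $\pm\frac{c_3}{12}\mathbf 1$, which proves optimality. ∎

### A.2 Fourier coefficients of smooth functions

The first lemma bounds $\beta(G)$ using only the first derivative and one higher derivative.

**Lemma A.1.** *For $G\in C^r([0,1]^K)$,*

$$
\|\beta(G)\|\lesssim M_1(G)+\sqrt K\,M_r(G)\qquad(r=2,3), \tag{A.4}
$$

$$
\|\beta(G)\|\lesssim K^{1/6}M_1(G)+K^{r/6}M_r(G)\qquad(r=4,5). \tag{A.5}
$$

*Proof.* The case $r=2$ follows from (2) and (A.1). For $r=3$, apply Proposition 3.3 to $G$. The vector $\bar{\mathcal I}$ is the mean of $\nabla G(s)$ with each coordinate multiplied by $1/(2p)$ or $1/(2q)$, so its norm is $O(M_1(G))$.

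Now let $r\in\{4,5\}$, $\eta=K^{-1/3}/10$ and $J=[-\eta,1+\eta]$.

*Step 1: enlarging the domain.* For $x\in J^K$, put

$$
\tilde G(x)=\sum_{i=1}^r(-1)^{i+1}\binom ri\,G\big(x-2i\eta(x-\tfrac12\mathbf 1)\big).
$$

All arguments lie in $[0,1]^K$, because $0\le1-2i\eta\le1-2\eta$ and $(1-2\eta)(\frac12+\eta)\le\frac12$. Taking suprema over $J^K$ on the left, we have $M_j(\tilde G)\le2^rM_j(G)$ for $j\le r$.

On $[0,1]^K$, the function $G-\tilde G$ is an $r$-th finite difference of $G$ with step length at most $\eta\sqrt K\le K^{1/6}$. Hence $|G-\tilde G|\le K^{r/6}M_r(G)$ there. Bessel's inequality gives

$$
\|\beta(G)-\beta(\tilde G)\|\lesssim K^{r/6}M_r(G).
$$

It remains to bound $\beta(\tilde G)$.

*Step 2: deforming the Bernoulli law.* Let $\omega=1/(12\eta(1+\eta))$, and define the signed measure

$$
\sigma=\mathrm{Leb}_{[0,1]}-(\tfrac12+\omega)(\delta_0+\delta_1)+\omega(\delta_{-\eta}+\delta_{1+\eta}).
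$$

It has total mass zero, is symmetric about $1/2$, and integrates $y(1-y)$ to zero. It therefore annihilates all cubics. Given $f\in C^4(J)$, subtract its cubic interpolant at the four atoms. The interpolation error formula then gives

$$
\Big|\int f\,d\sigma\Big|\le\sup_J|f^{(4)}|. \tag{A.6}
$$

For $0\le\lambda\le\lambda_0:=pq\eta$, let $\nu_\lambda=q\delta_0+p\delta_1+\lambda\sigma$. Since $\lambda_0(\frac12+\omega)\le pq/2$, this is a probability measure with $\nu_\lambda\{0\}\ge q/2$ and $\nu_\lambda\{1\}\ge p/2$.

For $f$ on $J^K$, define $\beta^\lambda(f)=\mathbb E_\lambda[Df]$, where $\mathbb E_\lambda$ denotes expectation under $\nu_\lambda^{\otimes K}$. Then

$$
\beta^\lambda_k(f)=\mathbb E_\lambda\Big[f(x)\Big(\frac{1[x_k=1]}{\nu_\lambda\{1\}}-\frac{1[x_k=0]}{\nu_\lambda\{0\}}\Big)\Big].
$$

The multipliers are independent and centered, and have variance $O(1)$. Bessel's inequality gives

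$$
\|\beta^\lambda(f)\|\lesssim M_0(f). \tag{A.7}
$$

If $\lambda>0$ and $f\in C^1$, the fundamental theorem of calculus also gives $\beta_k^\lambda(f)=\lambda^{-1}\mathbb E_\lambda\big[1[0<x_k<1]\,\partial_kf(x)\big]$. For unit $u$, Cauchy–Schwarz yields

$$
\langle u,\beta^\lambda(f)\rangle\le\frac{M_1(f)}{\lambda}\,\mathbb E_\lambda\Big(\sum_ku_k^2\,1[0<x_k<1]\Big)^{1/2}\le\lambda^{-1/2}M_1(f). \tag{A.8}
$$

*Step 3: integrating along the deformation.* Let $\sigma_lf$ denote $f$ integrated against $\sigma$ in coordinate $l$. The product rule gives

$$
\frac{d}{d\lambda}\beta^\lambda(\tilde G)=\sum_{l=1}^K\beta^\lambda(\sigma_l\tilde G).
$$

Here we used that $D_k$ commutes with $\sigma_l$ for $l\ne k$, and that both compositions vanish for $l=k$. Since $\beta^0=\beta$, inequality (A.8) implies

$$
\|\beta(\tilde G)\|\le\lambda_0^{-1/2}M_1(\tilde G)+\int_0^{\lambda_0}\sum_l\|\beta^\lambda(\sigma_l\tilde G)\|\,d\lambda.
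$$

The first term is $O(K^{1/6}M_1(G))$.

If $r=4$, then (A.6) gives $M_0(\sigma_l\tilde G)\le M_4(\tilde G)$. By (A.7), the integral is $O(K\lambda_0M_4(G))=O(K^{2/3}M_4(G))$.

If $r=5$, apply (A.6) to the directional derivatives of $\tilde G$ to get $M_1(\sigma_l\tilde G)\le M_5(\tilde G)$. By (A.8), the integral is $O(K\sqrt{\lambda_0}\,M_5(G))=O(K^{5/6}M_5(G))$. ∎

We now pass to higher Fourier levels. Define

$$
|G|_r=\max_{0\le i\le r}K^{(i-r)/2}M_i(G),\qquad a_0=1,\qquad a_r=K^{\max\{r,3\}/6}\quad(r\ge1).
$$

**Lemma A.2.** *Let $r,j\ge0$ with $j\ge r-1$. Let $u_1,\dots,u_j$ have disjoint supports and norms at most one. For $G\in C^r([0,1]^K)$,*

$$
\Big|\mathbb E\Big[G\prod_{l=1}^j\langle u_l,\xi\rangle\Big]\Big|\le C_{p,r,j}\,a_r\,|G|_r .
$$

*Proof.* We induct on $r$, for all admissible $j$ at once. The factors $\langle u_l,\xi\rangle$ are independent, so the left side is at most $(pq)^{-j/2}M_0(G)$. This settles $r=0$ and $r=1$.

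Let $r\ge2$, and let $S$ be the support of $u_1$. Put

$$
G_1(x)=\mathbb E\Big[G(x_S,s_{S^c})\prod_{l=2}^j\langle u_l,\xi\rangle\Big].
$$

By independence, the quantity to bound is $|\langle u_1,\beta(G_1)\rangle|\le\|\beta(G_1)\|$.

Fix $1\le i\le r$. Differentiate $G$ in $i$ unit directions supported on $S$, and then freeze $x_S$. The resulting function has $|\cdot|_{r-i}$ at most $|G|_r$. Since $j-1\ge r-i-1$, the induction hypothesis applies to it and gives

$$
M_i(G_1)\lesssim a_{r-i}|G|_r .
$$

We substitute this into Lemma A.1 as follows.

| Order | Inequality used | Bound on $\lVert\beta(G_1)\rVert/\lvert G\rvert_r$, up to constants |
|---|---|---|
| $r=2,3$ | (A.4) at order $r$ | $a_{r-1}+\sqrt K\,a_0$ |
| $r=4,5$ | (A.5) at order $r$ | $K^{1/6}a_{r-1}+K^{r/6}a_0$ |
| $r\ge6$ | (A.4) at order $3$ | $a_{r-1}+\sqrt K\,a_{r-3}$ |

Each entry in the last column is at most $2a_r$. ∎

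Let $P$ denote orthogonal projection in $L^2(\mathcal D)$ onto polynomials of degree at most $d$.

**Lemma A.3.** *If $d\ge2$ and $M_{d+1}(F)\le c_{d+1}$, then*

$$
\max_{v\in\{0,1\}^K}\|D(PF-F)(v)\|\lesssim c_{d+1}K^{(2d-1)/3}.
$$

*Proof.* On the vertices, $PF-F=PR_d-R_d$. The term $DR_d$ is handled by (A.2), since $d/2\le(2d-1)/3$.

For $1\le j\le d$, let $\mathcal T_j$ be the tensor with entries $\mathbb E[R_d\,\xi_{k_1}\cdots\xi_{k_j}]$ at distinct indices, and zero elsewhere. Fix unit vectors $u_1,\dots,u_j$. Color the coordinates independently and uniformly with $j$ colors, and let $u_l'$ be the restriction of $u_l$ to color $l$. Each tuple of distinct indices survives with probability $j^{-j}$, so

$$
\mathcal T_j[u_1,\dots,u_j]=j^j\,\mathbb E_{\rm colors}\,\mathbb E\Big[R_d\prod_l\langle u_l',\xi\rangle\Big].
$$

Lemma A.2 with $r=j+1$, together with (A.2), gives $\|\mathcal T_j\|_{\rm op}\lesssim c_{d+1}a_{j+1}K^{(d-j)/2}$.

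Put $y=v-p\mathbf 1$. The Fourier expansion of $PR_d$ gives

$$
D(PR_d)(v)=\sum_{j=1}^d\frac{\mathcal T_j[\,\cdot\,,y,\dots,y]}{(j-1)!}.
$$

Since $\|y\|\le\sqrt K$, the $j$-th term has norm $O(c_{d+1}a_{j+1}K^{(d-1)/2})$. Finally, $a_{j+1}\le K^{(d+1)/6}$ and $\frac{d+1}6+\frac{d-1}2=\frac{2d-1}3$. ∎

### A.3 Proof of Theorem 3.4

To cover all base subsets with $O(K^d)$ samples, we need a uniform concentration bound.

**Lemma A.4.** *Let $d\ge2$ and $n\ge K^d$. Let $e$ be a function and $\mathcal Q$ a family of at most $10^K$ functions, all with $L^t$ norm at most $t^{d/2}$ for every $t\ge2$. For $n$ independent samples, with probability at least $1-C\exp(-cK^{1/(2d)})$,*

$$
\max_{Q\in\mathcal Q}\Big|\sum_{i=1}^n\big((eQ)(s^{(i)})-\mathbb E[eQ]\big)\Big|\lesssim\sqrt{Kn}.
$$

*Proof.* The moment bounds give $\mathbb E\exp(2\gamma|f|^{2/d})\le2$ for every $f\in\mathcal Q\cup\{e\}$, with $\gamma=\gamma(d)>0$. Set $B=n^{1/(4d)}$ and $\epsilon=\exp(-\gamma B^{2/d})$. Since $K\le n^{1/d}$,

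$$
B^2K^{d/2}\le\sqrt{Kn},\qquad n\epsilon\le C,\qquad \epsilon\le\exp(-\gamma K^{1/(2d)}).
$$

Also $\Pr(|f|>B)\le2\epsilon^2$. Hence $\max_i|e(s^{(i)})|\le B$, except with probability $2n\epsilon^2\le C\epsilon$. This event does not depend on $Q$.

Fix $Q$, and put $Y=eQ$ and $Y'=Y\,1[|e|\le B,\ |Q|\le B]$. We have $\|Y\|_{L^2}\le C$, so Cauchy–Schwarz gives $n|\mathbb E(Y-Y')|\le Cn\epsilon\le C$. By Bernstein's inequality, except with probability $2e^{-4K}$,

$$
\Big|\sum_i(Y_i'-\mathbb EY')\Big|\lesssim\sqrt{Kn}+B^2K\lesssim\sqrt{Kn}.
$$

For the discarded part, let $Z=|Q|^{2/d}\,1[|Q|>B]$. Then $\mathbb Ee^{\gamma Z}\le1+2\epsilon$. By Markov's inequality, $\sum_iZ_i\le4K/\gamma$ except with probability $e^{2n\epsilon-4K}\le Ce^{-4K}$. On these events, using $d\ge2$,

$$
\sum_i|Y_i-Y_i'|\le B\sum_iZ_i^{d/2}\le B\Big(\sum_iZ_i\Big)^{d/2}\lesssim\sqrt{Kn}.
$$

A union bound over $\mathcal Q$ finishes the proof, since $10^Ke^{-4K}\le e^{-K}$. ∎

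**Proof of Theorem 3.4.** Put $\tau_d=c_{d+1}K^{d/2}$ and $R=R_d-\mathbb ER_d$. By (A.2) and (F1), $R$ has sub-Gaussian norm $O(\tau_d)$. By (F3) and Bernstein's inequality, except with probability $Ce^{-K}$, the first $n$ samples satisfy

$$
\frac1n\sum_iR(s^{(i)})^2\lesssim\tau_d^2,\qquad \mathbb EQ^2\le\frac2n\sum_iQ(s^{(i)})^2\quad\text{whenever }\deg Q\le d.
$$

On this event the least-squares fit is unique as a function on the vertices, and it reproduces polynomials of degree at most $d$. Thus $e:=F-\hat g$ equals $R-\hat R$, where $\hat R$ is the fit to $R$. Least squares contracts the empirical norm, so $\|\hat R\|_{L^2}\lesssim\tau_d$. By (F2),

$$
\|e\|_{L^t}\lesssim\tau_d\,t^{d/2}\qquad(t\ge2).
$$

Condition on the first $n$ samples. Since $P\hat g=\hat g$ and $k_d$ is the kernel of $P$,

$$
(g-PF)(v)=\frac1n\sum_{i>n}e(s^{(i)})k_d(s^{(i)},v)-\mathbb E[e(s)k_d(s,v)].
$$

For a unit vector $u$ and a vertex $v$, define

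$$
Q_{u,v}=\sum_{|S|\le d}\langle u,D\phi_S(v)\rangle\,\phi_S.
$$

Then $\langle u,D(g-PF)(v)\rangle$ is the empirical mean of $eQ_{u,v}$ minus its expectation. The vector $D\phi_S(v)$ is supported on $S$ and has entries $O(1)$. Therefore

$$
\|Q_{u,v}\|_{L^2}^2\lesssim\sum_{|S|\le d}\sum_{k\in S}u_k^2\lesssim K^{d-1}.
$$

Let $u$ range over a net of size at most $5^K$, and $v$ over all vertices. After rescaling, (F2) and Lemma A.4 give, with the stated probability,

$$
\max_v\|D(g-PF)(v)\|\lesssim\tau_dK^{(d-1)/2}\sqrt{K/n}\le c_{d+1}K^{d/2}.
$$

Adding Lemma A.3 proves the theorem. ∎

### A.4 Proof of Theorem 3.5

For adaptive evaluations, choose $v$ uniformly from $\{0,1\}^K$ and put $\theta=1/2$. For samples from $\mathcal D$, take $v=\mathbf 1$ and $\theta=q$. Use the coordinates $x_k=|s_k-v_k|$, which define an affine isometry of the cube sending $v$ to $0$.

Put $h=\sum_kx_k$ and $\ell=\sqrt{K\log(4m)}$. The assumptions on $K$ and $m$ ensure that $1\le\ell\le\theta K/4$. Call the set of vertices with $|h-\theta K|\le\ell$ the *shell*.

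**Reduction.** Run the algorithm on the zero function. In both cases, the value of $h$ at each evaluated vertex has law $\mathrm{Bin}(K,\theta)$. By Hoeffding's inequality, all evaluations lie in the shell with probability at least $1-2m/(4m)^2\ge7/8$.

Suppose $G_v$ vanishes on the shell and $\|DG_v(v)\|\ge\Delta$. On the event above, the algorithm has the same transcript on $G_v$ and $-G_v$ as on the zero function. It therefore errs by at least $\Delta$ on one of them. By averaging, some fixed vertex and sign give error at least $\Delta$ with probability at least $7/16$.

We construct two such functions with $M_{d+1}\le C$. Multiplying them by $c_{d+1}/C$ gives the theorem. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

**First construction.** Let

$$
G=K^{d/2}x_1\,\chi\big(4\|x\|^2/(\theta K)\big). \tag{A.9}
$$

This equals $K^{(d+1)/2}f(x/\sqrt K)$ with $f(y)=y_1\chi(4\|y\|^2/\theta)$. The derivatives of $f$ have operator norms bounded independently of $K$, so $M_{d+1}(G)\le C$.

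At vertices $\|x\|^2=h$, so $G$ vanishes on the shell. For $\|x\|\le1$ it equals $K^{d/2}x_1$. Hence $\|DG(v)\|=K^{d/2}$, and the Hessian of $G$ at $v$ is zero.

**Second construction.** Put $\rho=\ell^{1/3}\ge1$ and

$$
z=\rho^{-3}\Big(\sum_k(3x_k^2-2x_k^3)-\theta K\Big),\qquad w=\rho^{-4}\sum_kx_k^2(1-x_k)^2.
$$

Define

$$
G=\rho^{d+1}\Big[\Big(\frac{h-\theta K}{\ell}\Big)^d-z^d\chi(z)\chi(w)\Big].
$$

At vertices, $w=0$ and $z=(h-\theta K)/\ell$. Thus $G$ vanishes on the shell.

The first term in the bracket is a polynomial of degree $d$, so it does not contribute to $M_{d+1}$. The second is supported where $w\le2$. On that region,

$$
\|\nabla z\|=6\rho^{-1}\sqrt w\lesssim\rho^{-1},\qquad \|\nabla w\|\le2\rho^{-2}\sqrt w\lesssim\rho^{-1}.
$$

All higher derivatives of $z$ and $w$ are diagonal tensors. The operator norm of a diagonal tensor of order at least two is its largest absolute entry. For $z$, these entries are $O(\rho^{-3})$ at orders two and three, and zero afterwards. For $w$, they are $O(\rho^{-4})$ at orders two to four, and zero afterwards.

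Consequently, for every $i\ge1$, the $i$-th derivatives of $z$ and $w$ have norm $O(\rho^{-i})$ on this region. By the chain rule, each term in the derivative of order $d+1$ of $z^d\chi(z)\chi(w)$ is a bounded factor times a product of such derivatives, with orders summing to $d+1$. Each term is therefore $O(\rho^{-(d+1)})$, and $M_{d+1}(G)\le C$.

At $v$ and its neighbors, $|z|\ge(\theta K-1)/\ell\ge2$, so only the polynomial term remains. Hence

$$
\|DG(v)\|=\sqrt K\,\rho^{1-2d}\big((\theta K)^d-(\theta K-1)^d\big)\ge\theta^{d-1}\Big(\frac{\sqrt K}{\rho}\Big)^{2d-1}=\theta^{d-1}\Big(\frac K{\sqrt{\log(4m)}}\Big)^{(2d-1)/3}.
$$

∎

### A.5 Proof of Theorem 3.6

The upper bounds follow from Theorem 3.1, Corollary 3.2 and Theorem 3.4. For the lower bounds it suffices to treat each summand separately.

**The term $c_3K$.** Use (A.9) with $d=2$ and $v=\mathbf 1$, scaled so that $M_3\le c_3$. Its Hessian at $\mathbf 1$ vanishes, so both signs belong to $\mathcal F$. The three targets coincide and have norm of order $c_3K$. The reduction in Section A.4 applies.

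**The term $c_2\sqrt K$ for $\mathcal I$.** The functions $\pm\frac{c_2}2\sum_ks_k(1-s_k)$ belong to $\mathcal F$ and vanish at every vertex. Their influence functions are $\mp\frac{c_2}2\mathbf 1$.

**The remaining terms.** Let $N=\binom K2$, and suppose $K\le m\le N/64$. Put $\kappa^2=N/(64m)\in[1,K]$ and

$$
\Psi(s)=\big((\kappa\phi_S(s))_{|S|=1},\ (\phi_S(s))_{|S|=2}\big)\in\mathbb R^{K+N}.
$$

Then $I\preceq\mathbb E\Psi\Psi^\top\preceq\kappa^2I$. Let $\Pi_i$ be the orthogonal projection onto the span of $\Psi(s^{(1)}),\dots,\Psi(s^{(i)})$, and write $\Pi_i^\perp=I-\Pi_i$. We first show that $\Pi_m$ misses most of any fixed direction.

Condition on the first $i-1$ samples, and let $f(s)=\|\Pi_{i-1}^\perp\Psi(s)\|^2$. Then $\mathbb Ef\ge N-m\ge N/2$. On the solid cube, $\Psi$ and its first and second derivatives in unit directions have norms $O(K)$, $O(\sqrt K)$ and $O(1)$, respectively. Thus $M_1(f)\lesssim K^{3/2}$ and $M_2(f)\lesssim K$. By (A.1) and (F1), $\Pr(f<N/4)\le2e^{-cK}$.

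For a fixed unit vector $a$,

$$
\|\Pi_ia\|^2-\|\Pi_{i-1}a\|^2=\frac{\langle\Pi_{i-1}^\perp a,\Psi(s^{(i)})\rangle^2}{f(s^{(i)})}\le1,
$$

with the convention $0/0=0$. Its expectation is at most $4\kappa^2/N+2e^{-cK}$. Summing over $i$ gives $\mathbb E\|\Pi_ma\|^2\le1/15$ for large $K$. Apply this to the rows of a fixed matrix $L$. By Markov's inequality,

$$
\Pr\big(\|L\Pi_m^\perp\|_{\rm F}^2\ge\tfrac12\|L\|_{\rm F}^2\big)\ge13/15. \tag{A.10}
$$

Now draw a standard Gaussian vector $\zeta\in\mathbb R^{K+N}$, independently of the samples, and set

$$
F_\zeta=\gamma\langle\zeta,\Psi\rangle,\qquad\gamma=c\,c_2/\sqrt K.
$$

This function is quadratic. Its Hessian is $\gamma/(pq)$ times a symmetric matrix with zero diagonal and independent standard Gaussian entries above it. That matrix has norm $O(\sqrt K)$ with probability $1-o(1)$ (Vershynin, 2018). So for small $c$, we have $F_\zeta\in\mathcal F$ with probability $1-o(1)$.

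Let $\zeta'=\zeta-2\Pi_m^\perp\zeta$. Given the samples, this is an orthogonal reflection of $\zeta$. Hence $\zeta'$ is also standard Gaussian and independent of the samples. Moreover, $F_\zeta$ and $F_{\zeta'}$ agree on all samples.

Write the target of $F_\zeta$ as $\gamma L\zeta$. The targets of $F_\zeta$ and $F_{\zeta'}$ differ by $2\gamma L\Pi_m^\perp\zeta$. For any matrix $A$ with $\|A\|_{\rm F}=1$ and singular values $\sigma_i$,

$$
\Pr(\|A\zeta\|\le t)\le e^{1/2}\,\mathbb Ee^{-\|A\zeta\|^2/(2t^2)}=e^{1/2}\prod_i(1+\sigma_i^2/t^2)^{-1/2}\le e^{1/2}t.
$$

Combine this with (A.10). With probability at least $4/5$, both functions lie in $\mathcal F$ and their targets differ by at least $2c'\gamma\|L\|_{\rm F}$, for an absolute constant $c'>0$. Any estimator then errs by at least $c'\gamma\|L\|_{\rm F}$ on one of them. By symmetry and averaging, it does so with probability at least $2/5$ on some fixed $F\in\mathcal F$.

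It remains to compute $\|L\|_{\rm F}$ for the two targets.

- For $b$, we have $b_k=\beta_k(F_\zeta)=\gamma\kappa\zeta_{\{k\}}/\sqrt{pq}$. Hence $\gamma\|L\|_{\rm F}\gtrsim c_2\kappa\gtrsim c_2K/\sqrt m$.
- For the LOO scores, $D_k\phi_{\{j,k\}}(\mathbf 1)=1/p$ for all $j\ne k$. Hence $\gamma\|L\|_{\rm F}\gtrsim\gamma K\gtrsim c_2\sqrt K$.

These are the two remaining entries of the table. ∎
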